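# Profit Maximization of a Cognitive Virtual Operator under Correlated Primary Activity: The Computational Price of Missed Detections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive virtual operator pays to sense or lease some of $n$ OFDM channels, and then divides its power among those that appear free. We study its profit when primary activity is i.i.d. over time but arbitrarily correlated across channels. Sensing takes one round per slot and has conditionally independent errors. We measure the loss against the optimal policy in nats per slot, valued at the highest price.

If the joint law is given as a table of $N$ occupancy patterns and the detector is fixed and informative, a polynomial-time online policy loses only $O(1+\log N\log n)$, at every SNR and for any number of user queues. For a fixed miss probability $P_{md}>0$ and tables of at most $n^\gamma$ patterns, with $\gamma\ge1$ an integer, the best loss attainable with polynomial running time, backlog and convergence time is $\Theta(\gamma\log^2 n/\log(1/P_{md}))$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If only the marginals and a sampler of the law are available, the loss is at most four nats plus an explicit term per channel. For identical channels this term is asymptotically exact, provided one-way functions secure against circuits exist.

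## I. Introduction

A cognitive mobile virtual network operator (C-MVNO) has two sources of spectrum. Leased channels are reliable but expensive. Sensed channels are cheaper, but they may be busy, and the detector may fail to notice. Li, Huang and Li [1] formulated the resulting dynamic profit maximization problem and asked for an online policy that is both nearly optimal and cheap to compute.

Their algorithms use one idle probability per channel, and judge each channel by its own sensing report. A primary transmitter, however, usually occupies many subcarriers at once, and a hopping system couples distant parts of the band. Such correlation changes the problem. A report on one channel can expose a missed detection on another. A channel may then be worth sensing only for what it reveals, and two reports may be valuable together although each is useless alone.

We ask how much profit an efficient operator must give up in this setting. The benchmark knows all distributions and has unlimited computing power. Losses are stated in nats per slot at the highest price. For comparison, the total rate can be linear in $n$ and is unbounded in the SNR. Our results are as follows.

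- *A polylogarithmic loss for tabulated laws.* Suppose the law is a table of $N$ patterns and the detector is fixed, with $0<P_{md}<1-P_{fa}$. An online policy loses at most
$$5+\left(\frac{1-P_{fa}}{\mathrm{KL}(1-P_{fa}\,\|\,P_{md})}+o(1)\right)\log N\,\log n .$$
The bound does not depend on the gains, the costs, the collision tolerances or the number of queues (Theorem 1).

- *A matching converse.* Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a policy with polynomial running time, backlog and convergence time must lose $\Omega(\gamma\log^2n/\log(1/P_{md}))$ on some tables of at most $n^\gamma$ patterns (Theorem 2). The two bounds match up to a factor that depends only on a lower bound for $1-P_{fa}-P_{md}$.

- *An exact linear law for sampled laws.* Suppose only the marginals and a sampler are available. For identical channels the loss is at most $4+n\alpha_0\log(1/\omega_0)$. Here $\alpha_0$ and $\omega_0$ are the two sensing constants of [1]: the probability of a correct idle report, and the probability that an idle report is correct. If one-way functions secure against circuits exist, the coefficient of $n$ cannot be reduced, even in steady state (Theorem 3).

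- *One nat per tolerated collision.* With the same information, the loss is at most four nats plus the total collision tolerance. Without missed detections it is at most four nats (Theorem 1).

Section II reviews related work. Sections III and IV give the model and the problem. Section V develops the policy, Section VI states the converses, and Section VII concludes. The three theorems are proved in the appendices.

## II. Related Work

The choice between sensing and leasing was studied as a static game in [2] and as a dynamic control problem in [1]. We keep the model of [1] and allow an arbitrary joint law of occupancy. Chung, Vishwanath and Hwang [3] combined channel selection with water-filling under perfect sensing and an average power constraint. Guha, Munagala and Sarkar [4] gave approximation algorithms for costly probing when one channel is finally used.

The closest general guarantees come from submodular optimization. Thekumparampil, Thangaraj and Vaze [5] proved that the water-filling rate is submodular. For one queue and no missed detections, the algorithm of Sviridenko, Vondrák and Ward [6] therefore applies under any correlation. It may lose a fraction $1/e$ of the rate. Barman, Fawzi and Fermé [7] found tight ratios for concave coverage objectives, and Makarychev and Sviridenko [8] analyzed independent rounding for convex costs. These results do not cover missed detections under correlation, where reports can be complements and submodularity fails. We know of no earlier guarantee sublinear in $n$ for this case. Hardness of observation selection with other rewards is known from Krause and Guestrin [9].

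Our entropy bound is related to the results of Kelly [10] and of Barron and Cover [11], who bound the value of side information to a log-optimal investor by a mutual information. The operator collects a sum of many logarithms, and an additional factor $\log n$ appears.

We use several standard tools:

- drift-plus-penalty analysis [12], as in [1];
- price-based OFDM allocation [13], and water-filling with unequal widths [3];
- the chain-rule argument behind Han's inequality [14];
- list decoding of label cover solutions, as in the MinRep problem [15];
- pseudorandom generators [16], used to separate sampling from inference in the spirit of [17].

## III. System Model

Time is slotted and logarithms are natural. There are $n\ge3$ channels, divided into a sensing band and a leasing band, and there are $J$ user queues.

### A. Imperfect Spectrum Sensing

Let $S_i(t)=1$ if sensing channel $i$ is idle, and $S_i(t)=0$ otherwise. The vectors $S(t)$ are i.i.d. over time, with an **arbitrary joint law** across channels. Write $p_i=\Pr(S_i=1)$, and let $H(S)$ be the entropy of the vector.

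In each slot the operator chooses a technology $\tau$ from a finite set $\mathcal T$, together with a set of channels to sense. It pays $C^s_\tau\ge0$ per sensed channel and then receives reports $W_i\in\{0,1\}$. Given $S$, the reports are independent, with
$$\Pr(W_i=1\mid S_i=1)=a_\tau=1-P_{fa},\qquad \Pr(W_i=1\mid S_i=0)=b_\tau=P_{md}.$$
We call the technology *informative* if $a_\tau>b_\tau$. The subscript $\tau$ is dropped when it is clear.

### B. Collision Constraint

As in [1], a sensed channel records a collision $X_i=(1-S_i)W_i$, and an unsensed channel has $X_i=0$. Sensing channel $i$ thus causes a collision with probability $\chi_{i\tau}=b_\tau(1-p_i)$. The long-run average of $\mathbb E X_i(t)$ must not exceed a tolerance $\eta_i\in[0,1]$.

### C. Spectrum Leasing and Power Allocation

Leasing channel $i$ costs $C_i^l(t)\ge0$. Leases are chosen together with the sensing set, and $\mathcal B$ denotes the union of the two sets. A channel is *available* if it is leased or sensed idle. Its success indicator is $I_i=1$ if it is leased, $I_i=S_iW_i$ if it is sensed, and $I_i=0$ if $i\notin\mathcal B$.

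After seeing the reports, the operator assigns each available channel to one queue $j_i$ and gives it power $x_i\ge0$, subject to $\sum_i x_i\le1$. Queue $j$ receives
$$r_j=\sum_{i:\,j_i=j} I_i\log(1+h_{ij}x_i).$$
The gains satisfy $0\le h_{ij}(t)\le\rho$, where $\rho\ge1$. The total rate is therefore at most $r_{\max}=n\log(1+\rho)$.

### D. Demand Model and Queuing Dynamics

At the start of a slot the operator observes $\phi(t)$, which contains the gains, the leasing prices and the market states. This process is i.i.d. on a finite set and independent of primary activity. Its law need not be known.

For each queue, the operator either rejects new requests or announces a price $q_j$ from a finite list in $[0,q_{\max}]$. The admitted demand $A_j(t)$ lies in $[0,A_{\max}]$. It is zero after a rejection, and otherwise has a known conditional mean $D_j(q_j,\phi)$. Queues start empty and evolve as
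$$Q_j(t+1)=(Q_j(t)-r_j(t))^++A_j(t).$$

## IV. Problem Formulation

The profit $R(t)$ is $\sum_jq_j(t)A_j(t)$ minus the sensing and leasing costs of the slot. A causal policy is *feasible* if it meets the collision constraints and $\mathbb EQ_j(T)/T\to0$ for every $j$. Let $R^*$ be the supremum of
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb ER(t)$$
over feasible policies, with no limit on computation.

We consider two descriptions of primary activity.

- In the **table model**, the input lists $N$ occupancy patterns and their probabilities.
- In the **sampler model**, the input gives the marginals $p_i$ and access to independent samples of $S$.

The size of an instance counts its description, including one value of $\phi$, with $A_{\max}$ written in unary.

**Definition 1.** A feasible policy is *efficient with gap $\Gamma$* on a class of instances if the following holds for some polynomial $P$ in the instance size. The policy uses time at most $P$ per slot, keeps $\mathbb EQ_j(t)\le P$, and satisfies
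$$\sum_{t<T}\mathbb ER(t)\ge T(R^*-q_{\max}\Gamma)-q_{\max}P\qquad\text{for all }T.$$

The last condition asks for polynomial convergence time. Without it, a policy could spread an exhaustive search over exponentially many slots, as in [18].

## V. Profit Maximization Control Policy

### A. Lyapunov Stochastic Optimization

Introduce virtual queues $Z_i(t+1)=(Z_i(t)-\eta_i)^++X_i(t)$ with $Z_i(0)=0$. Let $\mathcal L=\frac12(\sum_jQ_j^2+\sum_iZ_i^2)$. Squaring the recursions gives
$$\mathcal L(t+1)-\mathcal L(t)\le B+\sum_jQ_j(A_j-r_j)+\sum_iZ_i(X_i-\eta_i),\tag{1}$$
where $B=\frac12(r_{\max}^2+JA_{\max}^2)+n$.

Fix $V>0$, and put
$$\bar q=q_{\max}+A_{\max}/V,\qquad w_j=\frac{Q_j}{V\bar q},\qquad \delta=\frac1{4n}.$$
The pricing rule below keeps every $w_j$ in $[0,1]$.

### B. The Control Policy

#### 1) Revenue Maximization

We use the pricing rule of [1]. For queue $j$, maximize $(q-Q_j/V)D_j(q,\phi)$ over the price list. Admit requests only if the maximum is positive.

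#### 2) Cost Minimization

Each available channel receives a weight $\omega_i$, which equals $1$ if the channel is leased. For a channel sensed idle we use one of two rules:
$$\text{local: }\ \omega_i=\Pr(S_i=1\mid W_i=1),\qquad\quad \text{posterior: }\ \omega_i=\Pr(S_i=1\mid\text{all reports}).$$
The local rule needs only the marginals. The posterior rule can be computed in polynomial time from a table.

The effect of a missed detection is measured by
$$\ell_\tau(p)=a p\,\log\Big(1+\frac{b(1-p)}{ap}\Big)\ \le\ b(1-p),\tag{2}$$
with $\ell_\tau(p)=0$ if $ap=0$. In the notation of [1], $\ell_\tau(p_0)=\alpha_0\log(1/\omega_0)$.

Define a surcharge $\sigma_i=\ell_\tau(p_i)$ for sensing channels under the local rule, and $\sigma_i=0$ in all other cases. The virtual costs are
$$c_i=\frac{C^s_\tau+Z_i\chi_{i\tau}/V}{\bar q}+\sigma_i\ \ \text{(sensing)},\qquad c_i=\frac{C^l_i}{\bar q}\ \ \text{(leasing)}.$$

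We choose channels as if every missed detection would be revealed before transmission. Accordingly, let
$$\Phi(I)=\max_{(j_i),\ \sum_i x_i\le1}\ \sum_iI_iw_{j_i}\log(1+h_{ij_i}x_i),\qquad U(\tau,\mathcal B)=\mathbb E\,\Phi(I)-\sum_{i\in\mathcal B}c_i,$$
and let $U^*=\max U$. Every allocation satisfies $\sum_jw_jr_j\le\Phi(I)$.

#### 3) Intuitions behind the Policy

The objective $U$ gives no credit for information, so complementarity between reports disappears from channel selection. We pay for this simplification in the power allocation, and the payment is the logarithmic loss of the weights $\omega_i$.

To see why that loss can be of order $\log^2n$, suppose that exactly one of polynomially many blocks of channels is idle. If the block length is a small multiple of $\log n$, many busy blocks produce equally convincing reports. Power must be spread over all of them. Each of the $\Theta(\log n)$ idle channels then loses $\Theta(\log n)$ nats.

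### C. Algorithms for the Cost Minimization Problem

Both stages use one inequality. For $w\in[0,1]$, the function $f(x)=w\log(1+hx)$ is convex in $\log x$. Hence
$$f(x')\ge f(x)+s\log(x'/x)\quad\text{for }x,x'>0,\qquad s=xf'(x)\in[0,1].\tag{3}$$
Throughout, a logarithm multiplied by zero is read as zero.

#### 1) The Second Stage Problem

At a power price $\lambda>0$, the *response* of channel $i$ is a pair $(j,d)$ attaining
$$\Pi_i(\lambda)=\max_{j,\ d\ge0}\{w_j\log(1+h_{ij}d)-\lambda d\}.$$
For a given $j$ the maximizer is $d=(w_j/\lambda-1/h_{ij})^+$, or $0$ if $h_{ij}=0$. Thus $\lambda d\le1$, and $\lambda d$ is the slope $s$ of (3) at $d$.

**Algorithm 1 (Channel assignment and power allocation).**

1. Give every available channel the price $\lambda_i=1$, and compute its response $(j_i,d_i)$.
2. While $\sum_i\omega_id_i>1$, take the next available channel in cyclic order, multiply its price by $1+\delta$, and recompute its response.
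3. Assign channel $i$ to queue $j_i$ with power $x_i=\omega_id_i$.

The loop ends by the time all prices reach $n$, so it has $O(n^2\log n)$ iterations. In [1] the weight multiplies the water level. Here it multiplies the whole response, which gives the following bound for every realization.

**Proposition 1.** Algorithm 1 satisfies
$$\Phi(I)-\sum_jw_jr_j\le\frac54+\sum_{i\text{ available}}\Big(\omega_i-I_i+I_i\log\frac1{\omega_i}\Big).\tag{4}$$
Under either weight rule,
$$\mathbb E\sum_jw_jr_j\ \ge\ \mathbb E\,\Phi(I)-\frac54-\sum_{i\text{ sensed}}\mathbb E\Big[I_i\log\frac1{\omega_i}\Big].\tag{5}$$

*Proof.* Let $\lambda$ be the price of the last updated channel just before its update. Take $\lambda=1$ if there was no update. Every final price is $\lambda$ or $(1+\delta)\lambda$.

The last update reduced a total exceeding $1$ by at most $1/\lambda$. Therefore $\lambda(1-\sum_ix_i)\le1$, which also holds if there was no update. With $s_i=\lambda_id_i\in[0,1]$, this gives
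$$\lambda\le1+\sum_i\omega_is_i .$$
Using the response at $\lambda$ as a candidate at $\lambda_i$ shows that $\Pi_i(\lambda)\le\Pi_i(\lambda_i)+\delta$.

Write $f_i(x)=w_{j_i}\log(1+h_{ij_i}x)$. By weak duality,
$$\Phi(I)\le\lambda+\sum_iI_i\Pi_i(\lambda)\le1+n\delta+\sum_i\big[\omega_is_i+I_i(f_i(d_i)-s_i)\big].$$
By (3), $f_i(d_i)\le f_i(x_i)+s_i\log(1/\omega_i)$. Hence
$$\Phi(I)-\sum_iI_if_i(x_i)\le\frac54+\sum_is_i\Big(\omega_i-I_i+I_i\log\frac1{\omega_i}\Big).$$
Each parenthesis equals $\omega_i$ or $\omega_i-1-\log\omega_i$, so it is nonnegative. We may therefore replace $s_i$ by $1$, which proves (4).

Leased channels contribute zero to (4). For a sensed channel, both rules give $\mathbb E[W_i(\omega_i-S_i)]=0$. Taking expectations proves (5). ∎

Under the local rule, the last sum in (5) is $\sum_{i\in\mathcal B}\sigma_i$. Under the posterior rule it is controlled by the entropy.

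**Proposition 2.** Suppose $a>b$. Let $\iota(p)$ be the mutual information between one channel state and its report when the idle probability is $p$. For every joint law and every sensing set, the posterior rule satisfies
$$\sum_{i\text{ sensed}}\mathbb E\Big[I_i\log\frac1{\omega_i}\Big]\le b+\frac{a\,H(S)}{\iota(1/\log n)}.\tag{6}$$

*Proof.* Let $W_{-i}$ denote the other reports, and put $P_i=\Pr(S_i=1\mid W_{-i})$. Given $W_{-i}$, the pair $(S_i,W_i)$ is one use of the detector with idle probability $P_i$. Consequently,
$$\mathbb E\Big[I_i\log\frac1{\omega_i}\Big]=\mathbb E\,\ell(P_i),\qquad \mathbb E\,\iota(P_i)=H(W_i\mid W_{-i})-H(W_i\mid S_i).$$
The chain rule gives $\sum_iH(W_i\mid W_{-i})\le H(W)$. Conditional independence gives $\sum_iH(W_i\mid S_i)=H(W\mid S)$. Thus
$$\sum_i\mathbb E\,\iota(P_i)\le H(W)-H(W\mid S)\le H(S).\tag{7}$$

Put $\theta=1/\log n\in(0,1)$. The function $\iota$ is concave and vanishes at $0$ and $1$, so
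$$\frac{\iota(p)}{\iota(\theta)}\ge\min\Big\{\frac p\theta,\ \frac{1-p}{1-\theta}\Big\}.$$
For $p\le\theta$, the inequality $x\log(1+y/x)\le x\log n+y/n$ gives $\ell(p)\le ap/\theta+b/n$. For $p\ge\theta$, (2) gives $\ell(p)\le a(1-p)/(1-\theta)$. In both cases
$$\ell(p)\le\frac bn+\frac{a\,\iota(p)}{\iota(\theta)}.$$
Summing over the sensed channels and using (7) proves (6). ∎

For $0<b<a$ we have $\iota'(0)=\mathrm{KL}(a\|b)$, the divergence between the two Bernoulli laws. For a fixed detector, the right side of (6) is therefore
$$b+\Big(\frac a{\mathrm{KL}(a\|b)}+o(1)\Big)H(S)\log n.\tag{8}$$

#### 2) The First Stage Problem

Let $\mathcal X$ be the set of integer powers of $1+\delta$ in $[\delta/(2\rho),1]$, and put $K=\lceil8r_{\max}^2\log(2^n|\mathcal T|)\rceil$.

**Algorithm 2 (Technology and channel selection).**

1. For each $\tau$, simulate $K$ independent success vectors $I^1,\dots,I^K$ as if all channels were selected.
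2. For each $\tau$, solve the following linear program in $y\in[0,1]^n$ and $u\ge0$, fixing $y_i=0$ whenever $c_i>\log(1+\rho)$:
$$\begin{aligned}\text{Maximize}\quad&\frac1K\sum_{k,i,j}\sum_{x\in\mathcal X}u^k_{ijx}\,w_j\log(1+h_{ij}x)-\sum_ic_iy_i\\ \text{Subject to}\quad&\sum_{j,x}u^k_{ijx}\le y_iI_i^k\ \ \text{for all }i,k,\qquad\sum_{i,j,x}x\,u^k_{ijx}\le1\ \ \text{for all }k.\end{aligned}$$
3. Keep the technology with the largest value. Put each channel $i$ in $\mathcal B$ independently with probability $y_i$.

**Proposition 3.** The output of Algorithm 2 satisfies $\mathbb E\,U(\tau,\mathcal B)\ge U^*-3/2$.

*Proof.* Let $\widehat U$ be $U$ with the expectation replaced by the sample average.

*Discretization.* Removing one channel lowers $\Phi$ by at most $\log(1+\rho)$, so the excluded channels are not needed to maximize $\widehat U$. Round each power of at least $\delta/\rho$ down to $\mathcal X$, and each smaller power to zero. This costs at most $\delta$ per channel. The largest program value is therefore at least $\max\widehat U-1/4$.

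*Rounding.* Fix a sample $k$. Give a selected channel $i$ the pair $(j,x)$ with probability $u^k_{ijx}/y_i$, and zero power otherwise. Let $\xi_i$ be its power, $f_i$ its weighted rate function and $s_i=\xi_if_i'(\xi_i)$. Unselected channels have $\xi_i=s_i=0$. These objects are independent across channels, and $\sum_i\mathbb E\xi_i\le1$.

Put $s=\sum_is_i$ and $\mu=\mathbb Es$. If $\mu=0$, all the rates vanish and there is nothing to prove for this sample. Otherwise use the feasible powers $s_i/s$, or zero powers when $s=0$. By (3),
$$\Phi\ge\sum_if_i(\xi_i)+\sum_is_i\log\frac{s_i}{\xi_i}-s\log s.$$
The log-sum inequality gives $\sum_i\mathbb E[s_i\log(s_i/\xi_i)]\ge\mu\log\mu$. Since the $s_i$ are independent and lie in $[0,1]$,
$$\mathbb E[s\log s]-\mu\log\mu\le\mathbb E\Big[s\Big(\frac s\mu-1\Big)\Big]=\frac{\operatorname{Var}s}{\mu}\le1.\tag{9}$$
Averaging over $k$, the expected value of $\widehat U$ after rounding is at least the program value minus $1$.

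*Sampling.* We have $\mathbb E\max\widehat U\ge U^*$. There are at most $2^n|\mathcal T|$ decisions, and $0\le\Phi\le r_{\max}$. Hoeffding's lemma therefore gives
$$\mathbb E\max(\widehat U-U)\le r_{\max}\sqrt{\frac{\log(2^n|\mathcal T|)}{2K}}\le\frac14 .$$
The three losses add up to $3/2$. ∎

The constants in Propositions 1 and 3 total $11/4$. Weights and logarithms need only polynomially many bits to keep the additional error below $1/4$, so we use the constant $3$.

### D. Performance of the Policy

**Theorem 1.** Use the local rule in the sampler model, or the posterior rule in the table model. In the latter case assume that all technologies are informative. Define
$$\Lambda=\begin{cases}\displaystyle\min\Big\{\sum_i\eta_i,\ \max_\tau\sum_i\ell_\tau(p_i)\Big\}&\text{(local rule)},\\[3mm] \displaystyle\min\Big\{n,\ \max_\tau\Big[b_\tau+\frac{a_\tau H(S)}{\iota_\tau(1/\log n)}\Big]\Big\}&\text{(posterior rule)},\end{cases}$$
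where the sums run over the sensing band. For every $V>0$ the policy has the following properties.

(a) $Q_j(t)\le Vq_{\max}+A_{\max}$ for all $j$ and $t$. The virtual queues are bounded, and the collision constraints hold.

(b) For every $T\ge1$,
$$\frac1T\sum_{t<T}\mathbb ER(t)\ge R^*-\bar q\,(3+\Lambda)-\frac BV .$$

With $V=\lceil B+A_{\max}(3+n)\rceil/q_{\max}$, the policy is efficient with gap $4+\Lambda$.

The proof is in Appendices A and B. Since $H(S)\le\log N$, (8) gives the table bound stated in the introduction. As an example of the local bound, the tolerances simulated in [1] sum to $0.06$. With those tolerances the gap is at most $4.06$ nats for every joint law of occupancy.

## VI. Limits of Efficient Policies

Both converses use a restricted class. Call an instance *simple* if it has one queue, one technology, no leasing band, a constant $\phi$, the single price $1$, and tolerances $\eta_i\ge\chi_i$. We also require every admitted batch to have size $A_{\max}=\lceil r_{\max}\rceil$.

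Let $\mathrm{Val}$ be the largest expected rate minus sensing cost in one slot. The maximum is over all sensing sets and all maps from reports to powers.

**Lemma 1.** In a simple instance, $R^*=\mathrm{Val}$. Moreover, every policy satisfies
$$\sum_{t<T}R(t)\le\sum_{t<T}\big(r(t)-\text{cost}(t)\big)+Q(T),\qquad\mathbb E\big[r(t)-\text{cost}(t)\big]\le\mathrm{Val}.\tag{10}$$

*Proof.* The first inequality follows from $Q(t+1)\ge Q(t)-r(t)+A(t)$. The second holds because $S(t)$ is independent of the past. Together they give $R^*\le\mathrm{Val}$.

For the reverse inequality, repeat an optimal one-slot decision, and admit exactly when $Q(t)<2A_{\max}$. Then $A_{\max}\le Q(t)\le3A_{\max}$ for $t\ge1$. No service is wasted after the first slot, so the average profit tends to $\mathrm{Val}$. The collision constraints hold because $\eta_i\ge\chi_i$. ∎

### A. Tabulated Primary Activity

**Theorem 2.** For every $\Delta>0$ there is a constant $c>0$ with the following property. Fix a rational detector with $b>0$ and $a-b\ge\Delta$, and an integer $\gamma\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy is efficient with gap
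$$c\,\frac{\gamma\log^2n}{\log(1/b)}$$
on all simple instances with this detector, sufficiently large $n$, and a table of at most $n^\gamma$ patterns.

The proof is in Appendix C.

**Corollary 1.** Fix such a detector as the only technology, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On tables of at most $n^\gamma$ patterns, the optimal order of the gap of an efficient policy as $n\to\infty$ is
$$\Theta\Big(\frac{\gamma\log^2n}{\log(1/P_{md})}\Big).$$
The implied constants depend only on $\Delta$.

*Proof.* We have $\mathrm{KL}(a\|b)\ge\max\{2\Delta^2,\ \Delta\log(1/b)-\log2\}$. This is at least $\log(1/b)$ times a positive constant depending only on $\Delta$. Combine this with (8) and Theorems 1 and 2. ∎

### B. Sampled Primary Activity

When the law is given only by a sampler, computing the posterior becomes a second obstacle. The local rule is then optimal to leading order in the worst case.

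**Theorem 3.** Assume that one-way functions secure against polynomial-size circuits exist. Fix a rational detector with $0<b<a$, a dyadic rational $p\in(0,1)$, and $\varepsilon\in(0,1)$. There are simple instances, one for each $n$, with a polynomial-time sampler and the following properties.

(a) Every channel has idle probability $p$, gain $n^2$, zero sensing cost and tolerance $b(1-p)$.

(b) Fix any constant $d$. Consider a feasible policy that, in each slot, computes its powers from the current reports by a circuit of size at most $n^d$. The sensing set and the circuit may depend on the past in any way. For all sufficiently large $n$, every such policy has long-run profit at most
$$R^*-n\,\ell(p)+n^{\varepsilon}.$$

The proof is in Appendix D. On these instances Theorem 1 gives gap $n\ell(p)+4$, so the coefficient $\ell(p)$ is exact. Also, $\ell(p)/(b(1-p))\to1$ as $b\to0$. Under the same assumption, the coefficient $1$ of $\sum_i\eta_i$ in Theorem 1 therefore cannot be lowered.

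## VII. Conclusion

Under correlated primary activity, missed detections determine how close an efficient C-MVNO can come to its optimal profit. Without them, a constant number of nats per slot suffices. With a fixed informative detector that has misses, and under the stated complexity assumptions, the worst-case loss has order $\log^2n$ for polynomial-size tables. For sampled laws on identical channels it is $n\alpha_0\log(1/\omega_0)$ to leading order.

We have not determined the leading constant for tables or optimized the additive constant. The converses use constructed occupancy laws, and particular physical models may allow smaller gaps. Sequential sensing within a slot and hidden correlation over time are outside our results.

## Appendix A: Proof of Theorem 1(a)

Requests are admitted only when $Q_j<Vq_{\max}$. The bound on $Q_j$ follows by induction, and it implies $w_j\le1$.

The queue $Z_i$ can increase only if channel $i$ is sensed with $\chi_{i\tau}>0$. Algorithm 2 then requires $Z_i\chi_{i\tau}\le V\bar q\log(1+\rho)$. If $\chi_{\min}$ is the least positive $\chi_{i\tau}$, then
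$$Z_i(t)\le1+V\bar q\log(1+\rho)/\chi_{\min}.$$
If no $\chi_{i\tau}$ is positive, then $Z_i(t)=0$. The collision constraints follow from $\sum_{t<T}X_i(t)\le T\eta_i+Z_i(T)$. ∎

## Appendix B: Proof of Theorem 1(b)

For fixed nonnegative vectors $Q$ and $Z$, define
$$\Psi(Q,Z)=\mathbb E_\phi\Big[\sum_j\max_q\,(q-Q_j/V)^+D_j(q,\phi)+\bar q\,U^*\Big]+\frac1V\sum_iZ_i\eta_i .$$
Let $(\Lambda_1,\Lambda_2)=(\Lambda,0)$ under the local rule, and $(\Lambda_1,\Lambda_2)=(0,\Lambda)$ under the posterior rule.

*A lower bound on $\Psi$.* Take any feasible policy and mark its variables with primes. Let $\sigma'(t)$ be the total surcharge of its selection. That selection is independent of $S(t)$, and its weighted rate is at most $\Phi$. Thus, for the fixed vectors $Q,Z$ and every slot,
$$\mathbb E\Big[R'-\bar q\,\sigma'+\frac1V\sum_jQ_j(r'_j-A'_j)+\frac1V\sum_iZ_i(\eta_i-X_i')\Big]\le\Psi(Q,Z).$$
By feasibility, the expected time averages of the last two sums have nonnegative lower limits.

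By (2), $\mathbb E\sigma'\le\sum_i\mathbb EX_i'$. Also $\sigma'\le\max_\tau\sum_i\ell_\tau(p_i)$, and $\sigma'=0$ under the posterior rule. The upper limit of the time average of $\mathbb E\sigma'$ is therefore at most $\Lambda_1$. Averaging over time and taking the supremum over policies gives
$$\Psi(Q,Z)\ge R^*-\bar q\Lambda_1.\tag{11}$$

*The value obtained by our policy.* Under the local rule, the last sum in (5) is the surcharge already included in $U$. Under the posterior rule it is at most $\Lambda_2$, by Proposition 2 and $\ell\le1$. Propositions 1 and 3 thus give, conditionally on the past and on $\phi(t)$,
$$\mathbb E\Big[\sum_jw_jr_j-\sum_{i\in\mathcal B}(c_i-\sigma_i)\Big]\ge U^*-3-\Lambda_2.$$
Multiply by $\bar q$, add the pricing and tolerance terms, average over $\phi(t)$, and use (11). This yields
$$\mathbb E\Big[R(t)+\frac1V\sum_jQ_j(r_j-A_j)+\frac1V\sum_iZ_i(\eta_i-X_i)\Big]\ge R^*-\bar q(3+\Lambda).$$
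By (1),
$$\mathbb ER(t)\ge R^*-\bar q(3+\Lambda)-\frac BV+\frac1V\,\mathbb E[\mathcal L(t+1)-\mathcal L(t)].$$
Summing over $t<T$ proves (b), since $\mathcal L(0)=0$ and $\mathcal L(T)\ge0$.

Finally, $\Lambda\le n$, so the stated choice of $V$ gives $\bar q(3+\Lambda)+B/V\le q_{\max}(4+\Lambda)$. The backlog bound is polynomial, the virtual queues have polynomial bit length, and both algorithms take polynomial time. ∎

## Appendix C: Proof of Theorem 2

We use the following consequence of the PCP theorem and parallel repetition [19]. It is the case $h=2$ of [7, Proposition 3.2].

**Label cover.** An instance consists of a regular graph $(\mathcal V,\mathcal E)$, a label set $\Sigma$, and maps $\pi_{e,v}:\Sigma\to\Sigma'$ for the two endpoints $v$ of each edge $e$. A labeling satisfies an edge if the labels of its endpoints have the same image. For every $\zeta>0$ there is a fixed finite $\Sigma'$ for which it is NP-hard to distinguish two cases:

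- YES: some labeling satisfies every edge.
- NO: every labeling satisfies at most a fraction $\zeta$ of the edges.

Put $\nu=|\mathcal V|$. By taking disjoint copies, we may assume that $\nu$ is large and that $|\mathcal E|,|\Sigma|\le\nu^2$. Order the endpoints of each edge arbitrarily. Asymptotic notation below refers to $\nu\to\infty$ with $a,b,\gamma$ fixed.

### 1) Parameters

Set
$$m=\Big\lfloor\frac{\log_2\nu}8\Big\rfloor,\quad M=16^m,\quad\rho=4^m,\quad L=\Big\lfloor\frac m{\log_2(1/b)}\Big\rfloor,\quad F=L\log(1+\rho).$$
Then $M\le\sqrt\nu$, $\ b^{-L}\le2^m$, and
$$F=(1+o(1))\frac{\log^2\nu}{32\log(1/b)}.\tag{12}$$

Let $G=C_1m$, where $C_1$ is a large integer depending only on $\Delta$. The greedy construction gives, in time $2^{O(G)}$, a binary code of length $G$ with distance at least $G/4$ and at least $e^{G/8}\ge\nu^2$ words. Keep $\nu^2$ of them.

Suppose this code is used on a memoryless binary channel whose two output laws have total variation distance at least $\Delta^2$. Their Bhattacharyya coefficient is at most $\sqrt{1-\Delta^4}$. For large $C_1$, maximum-likelihood decoding therefore errs with probability at most
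$$\nu^2(1-\Delta^4)^{G/8}\le1/\nu.\tag{13}$$
Assign distinct codewords $g(k)$ to the indices $k\in[M]$, and distinct codewords $g(e)$ to the edges.

Choose an integer $K_0$ and then $\zeta>0$, both depending only on $\Delta$, such that
$$C_1\Big(\frac{16}{\Delta K_0}+\zeta K_0^2\Big)\le\frac\Delta4.\tag{14}$$

### 2) Channels and Primary Activity

Choose independently and uniformly an index $k^*\in[M]$, an edge $e=(u,v)$, and bits $z_{t,y}$ for $t\in[G]$ and $y\in\Sigma'$. There are three kinds of channels.

- *Data channels* form $M$ blocks of $L$ channels, all with gain $\rho$. Block $k^*$ is idle, and the other blocks are busy.
- *Pilot channels* $t\in[G]$ have gain zero. Pilot $t$ has state $g_t(e)$.
- *Key channels* $(t,v',\beta)\in[G]\times\mathcal V\times\Sigma$ have gain zero. They are busy unless $v'$ is an endpoint of $e$, and
$$S_{t,u,\beta}=z_{t,\pi_{e,u}(\beta)},\qquad S_{t,v,\beta}=z_{t,\pi_{e,v}(\beta)}\oplus g_t(k^*).$$

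Choose a rational sensing cost with $\Delta F/8\le C^sG\nu\le\Delta F/4$. There are at most $\nu^4$ channels and at most $\nu^{3+C_1|\Sigma'|}$ patterns. The rate never exceeds $F$.

### 3) The YES Case

Sense all data and pilot channels. For every $t$ and every vertex, also sense the key given by a satisfying labeling. Since $ML+G=o(G\nu)$, the cost is at most $(1/4+o(1))\Delta F$.

Decode $e$ from the pilots. Then, for each $t$, take the exclusive-or of the two key reports at the endpoints of $e$. For the true edge, these two keys use the same mask bit. Their exclusive-or equals $1$ with probability
$$a(1-a)+b(1-b)\ \ \text{if }g_t(k^*)=0,\qquad a(1-b)+b(1-a)\ \ \text{if }g_t(k^*)=1.$$
The two probabilities differ by $(a-b)^2\ge\Delta^2$. Given $e$ and $k^*$, the outputs for different $t$ are independent. By (13), both $e$ and $k^*$ are decoded correctly with probability at least $1-2/\nu$.

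Give power $1/(\gamma L)$ to each available channel of the decoded block. This uses total power at most $1/\gamma$. Decoding does not use the data reports, so the expected rate is at least
$$(1-2/\nu)\,aL\log\Big(1+\frac\rho{\gamma L}\Big)=(1-o(1))\,aF.$$
Since $a\ge\Delta$, expected rate minus cost is at least
$$(3/4-o(1))\,\Delta F.\tag{15}$$

### 4) The NO Case

Fix a sensing set and a power rule. If more than $8G\nu/\Delta$ keys are sensed, the cost exceeds $F$ and the value is negative. Assume otherwise, and let $\Sigma_{t,v'}$ be the set of labels sensed at $(t,v')$.

Call $(t,e)$ *matched* if $\pi_{e,u}(\Sigma_{t,u})$ and $\pi_{e,v}(\Sigma_{t,v})$ intersect. Let $T(e)$ be the set of $t$ for which $(t,e)$ is matched.

By regularity, the mean of $|\Sigma_{t,u}|+|\Sigma_{t,v}|$ over $(t,e)$ is at most $16/\Delta$. So at most a fraction $16/(\Delta K_0)$ of the pairs have a list longer than $K_0$.

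For a fixed $t$, label each vertex by a uniform element of its list, or arbitrarily if the list is empty. A matched edge whose lists have size at most $K_0$ is satisfied with probability at least $K_0^{-2}$. Such edges therefore form a fraction at most $\zeta K_0^2$. Markov's inequality and (14) now give
$$\Pr(|T(e)|>m)\le\Delta/4.\tag{16}$$

Fix an edge with $|T(e)|\le m$. At an unmatched coordinate $t$, the sensed keys at the two endpoints use disjoint sets of mask bits. Their joint law does not depend on $k^*$. The masks are independent across coordinates, so the law of all key and pilot reports depends on $k^*$ only through $(g_t(k^*))_{t\in T(e)}$. It is one of at most $2^m$ laws, and each of these is pointwise at most $2^m$ times their average.

Given $e$ and $k^*$, the data reports are independent of the other reports. Their law is pointwise at most $(a/b)^L\le2^m$ times their law when all data channels are busy.

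Hence there is a single probability law $\mathbb Q$, not depending on $k^*$, such that the law of all reports given $(e,k^*)$ is at most $4^m\mathbb Q$. Let $x^{(k)}$ be the total power placed on block $k$. Then
$$\mathbb E[x^{(k^*)}\mid e]\le\frac{4^m}M\,\mathbb E_{\mathbb Q}\sum_kx^{(k)}\le4^{-m}.$$
The rate is at most $\rho x^{(k^*)}$, so its conditional mean is at most $1$. Together with (16), this shows that expected rate minus cost is at most
$$1+\Delta F/4.\tag{17}$$
By averaging, the same bound holds for randomized power rules.

### 5) The Dynamic Instance

Take $\gamma$ independent copies that share the power budget. In the YES case, (15) is achievable in all copies at once. In the NO case, reports from the other copies are only independent randomness, so (17) applies to each copy.

Add always-busy channels of gain zero until $n=\nu^{C_2}$, where $C_2=5+C_1|\Sigma'|$. The table has at most $n^\gamma$ patterns and can be constructed in polynomial time. Set $\eta_i=b$ and complete the data to a simple instance. Then
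$$\mathrm{Val}\ge(3/4-o(1))\,\gamma\Delta F\ \ \text{(YES)},\qquad\mathrm{Val}\le(1/4+o(1))\,\gamma\Delta F\ \ \text{(NO)}.$$

Put $c=\Delta/(200C_2^2)$, which depends only on $\Delta$. By (12), the gap in the theorem is at most $\gamma\Delta F/4$ for large $\nu$.

Suppose that an efficient policy has this gap, with polynomial $P$. Simulate it for $T=2\lceil P\rceil$ slots, and let $Y$ be its average rate minus cost. Definition 1 and Lemma 1 give
$$\mathrm{Val}-\gamma\Delta F/4-1\le\mathbb EY\le\mathrm{Val}.$$
Thus $\mathbb EY\ge(1/2-o(1))\gamma\Delta F$ in the YES case, and $\mathbb EY\le(1/4+o(1))\gamma\Delta F$ in the NO case. The variable $Y$ is polynomially bounded, so polynomially many independent runs distinguish the cases with bounded error. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## Appendix D: Proof of Theorem 3

By [16], the assumption gives a polynomial-time generator of any fixed polynomial stretch whose output no polynomial-size circuit family distinguishes from uniform bits with non-negligible advantage.

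*Construction.* Choose $r$ such that $p2^r$ is an integer. Expand a seed of $\lceil n^{\varepsilon/2}\rceil$ bits into $n$ words $Y_1,\dots,Y_n$ of $r$ bits each. Draw one more uniform $r$-bit word $Y_0$, and set
$$S_i=\mathbf 1\{(Y_i+Y_0)\bmod2^r<p2^r\}.$$
Use fresh randomness in every slot. Each marginal is exactly $p$, and $H(S)=O(n^{\varepsilon/2})$. Moreover, $S$ is indistinguishable from $n$ independent Bernoulli$(p)$ variables. Complete the instance as in part (a), so that $\rho=n^2$.

Consider a nonnegative, polynomially bounded statistic of $S$ and of the detector noise, and suppose that a polynomial-size circuit computes it to within $1/n$. Its mean changes by only $o(1)$ when $S$ is replaced by independent variables. Otherwise, accepting with probability proportional to the statistic would distinguish the two laws. For each fixed polynomial size bound, the error is uniform over circuits.

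Put $\alpha=ap$, $\ \psi=ap+b(1-p)$ and $\omega=\alpha/\psi$. Then $\ell(p)=\alpha\log(\psi/\alpha)$.

*The optimal policy.* Sense all channels, give the queue weight $1$, and let $K_1=\sum_iI_i$. Then $\Phi(I)=K_1\log(1+\rho/K_1)$. Under independent activity, $K_1$ is binomial with mean $n\alpha$. By (9) and the preceding observation, under the constructed law,
$$\mathbb E\,\Phi(I)\ge n\alpha\log\frac\rho{n\alpha}-1-o(1).$$
The benchmark may compute the posterior exactly. Propositions 1 and 2, together with Lemma 1, give
$$R^*\ge n\alpha\log\frac\rho{n\alpha}-O(n^{\varepsilon/2}\log n).\tag{18}$$

*A policy with small circuits.* Condition on the past and on the policy's private randomness. This fixes a sensing set and a circuit, while the current seed remains uniform. On report vectors that cannot occur, replace any infeasible output by zero. The resulting rate is a statistic of the kind considered above.

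Under independent activity, each available channel is idle with probability $\omega$ given all reports. Let $K_2$ be the number of available channels, so that $\mathbb EK_2\le n\psi$. The function $k\mapsto k\log(1+\rho/k)$ is increasing and concave. The expected rate is therefore at most
$$\omega\,\mathbb E\Big[K_2\log\Big(1+\frac\rho{K_2}\Big)\Big]\le n\alpha\log\Big(1+\frac\rho{n\psi}\Big)\le n\alpha\log\frac\rho{n\psi}+1.\tag{19}$$

Under the constructed law, (19) holds up to $o(1)$ in every slot. By (10) and feasibility, it also bounds the long-run profit. Subtracting it from (18) leaves $n\ell(p)-O(n^{\varepsilon/2}\log n)$, which is at least $n\ell(p)-n^\varepsilon$ for large $n$. ∎
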